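\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\WO}{\mathrm{WO}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Lo}{\mathrm{Lo}}
\newcommand{\Hi}{\mathrm{Hi}}
\newcommand{\stin}{\mathrm{in}}
\newcommand{\stout}{\mathrm{out}}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\bl}{{\triangleright}}
\newcommand{\dbl}{{\blacktriangleright}}
\newcommand{\fr}{{\downarrow}}
\newcommand{\Fr}{{\Downarrow}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

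\title{The Spectrum Problem for Countable Clock Bounds\\ in the Modal Mu-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bounded semantics of Hella, Kuusisto and R\"onnholm evaluates the modal mu-calculus with clocks whose values lie below a fixed ordinal. We call the class of bounds under which a sentence is satisfiable its clock spectrum, and we characterize clock spectra on the countable ordinals. Their finite parts are exactly the sets of positive integers that are in PSpace in unary notation. Their countably infinite parts are exactly the sets of such ordinals definable in existential second-order logic. The two parts can be chosen independently. It follows that two countably infinite bounds give the same validities if and only if they have the same existential second-order theory, and that every nonzero computable ordinal is the only bound under which some sentence is satisfiable. We also give a sentence that is satisfiable under the bound $\omega_1$ if and only if $\omega_1=\omega_1^L$.
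\end{abstract}

\section{Introduction}

The modal $\mu$-calculus \cite{Kozen} extends modal logic with least and greatest fixed points. Hella, Kuusisto and R\"onnholm \cite{HKR} gave it a family of evaluation games in which the players pay for unfolding a fixed point by lowering an ordinal clock. The family has one parameter, a strict upper bound $\Gamma$ on the clock values, and each $\Gamma>0$ gives a semantics of its own. On a fixed model, this \emph{$\Gamma$-bounded semantics} agrees with the standard one once $\Gamma$ is large. Over all models the picture is different: it is shown in \cite{HKR} that the bound $\omega$ gives strictly fewer validities than the standard semantics.

\paragraph{The question and the results of this article.}
We compare the bounded systems with one another. A sentence cannot name the bound under which it is evaluated. How much can it nevertheless say about that bound? Call the class of bounds under which a sentence is satisfiable its \emph{clock spectrum}. We ask which classes of ordinals are clock spectra.

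We answer the question for countable bounds (Theorem~\ref{thm:main}). A set $S$ of nonzero countable ordinals is the countable part of a clock spectrum if and only if
\begin{itemize}
\item the finite members of $S$, written in unary, form a language in PSpace, and
\item the infinite members of $S$ are the countably infinite order types of the well-ordered models of some first-order sentence.
\end{itemize}
The first-order sentence may use arbitrary relations besides the order. Thus, on countably infinite bounds, satisfiability of a $\mu$-calculus sentence has exactly the power of existential second-order logic over $(\Gamma,<)$. The translations in both directions are computable.

This determines when two countably infinite bounds have the same validities. It also shows that every nonzero computable ordinal is the sole member of some clock spectrum, so distinct computable bounds have incomparable sets of validities. For example, some sentence is satisfiable under the bound $\varepsilon_0$ and under no other. Another is satisfiable under a countable bound exactly when the bound is admissible.

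We do not characterize the uncountable parts of clock spectra. We do show that they depend on set theory: one sentence is satisfiable under the bound $\omega_1$ exactly when $\omega_1=\omega_1^L$ (Theorem~\ref{thm:omega1}).

\paragraph{Further motivation.}
The question is the analogue, for clock bounds, of Scholz's problem of describing the sets of sizes of finite models of first-order sentences; see \cite{DJMM}. Jones and Selman \cite{JS} showed that these are the sets in $\mathrm{NE}=\mathrm{NTime}(2^{O(m)})$, with numbers written in binary. In the same notation, the finite parts of clock spectra are the sets in $\mathrm{ESpace}=\mathrm{DSpace}(2^{O(m)})$.

One might expect much less from infinite bounds. The logic is invariant under bisimulation and has no equality test for states or clocks. Moreover, a player never loses anything by choosing a larger clock value, so a clock appears to test only whether some quantity is bounded. The main work below is to obtain arbitrary relational structures, and an exact order type, from such tests.

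\paragraph{Remarks on earlier work.}
The closest work after \cite{HKR} is the countdown $\mu$-calculus of Ko{\l}odziejski and Klin \cite{KK}, in which each fixed point carries its own ordinal. They study games, automata and expressive power, and they conjecture that satisfiability is decidable. For the bound $\omega$, satisfiability is decidable in the cases of CTL and ATL \cite{GKR}, and its complexity for the $\mu$-calculus is left open in \cite{HKR}. A by-product of our characterization is that the problem is $\Sigma^1_1$-complete for each infinite computable bound. The countdown calculus, which contains the case of $\omega$, is therefore undecidable.

Closure ordinals are another way of attaching ordinals to formulae. They measure how long an iteration takes under the standard semantics. The ordinal $\omega_1$ is a closure ordinal \cite{GS}, but in the fragment studied in \cite{ABL} all countable closure ordinals are below $\omega^2$. Das and Pshenitsyn \cite{DP} study linear logic with fixed points cut off at an infinite computable ordinal, and they find the hyperarithmetical level of provability as a function of that ordinal. We know of no earlier study of the set of bounds under which one sentence is satisfiable.

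Our proofs borrow several ideas. Bojańczyk, Parys and Toruńczyk \cite{BPT} extracted exact information from boundedness tests in their undecidability proof for MSO+U. The binder in Section~\ref{sec:inf} is a variant of the freeze quantifier of Alur and Henzinger \cite{AH}. Section~\ref{sec:fin} uses the standard coding of alternating computations by tilings, as in \cite{Chlebus}.

\section{Preliminaries}

\subsection{Bounded Semantics}

Formulae are built from literals and label symbols $X,Y,\dots$ by $\vee$, $\wedge$, $\Diamond$, $\Box$, $\mu X$ and $\nu X$. A \emph{sentence} has no free label symbols. For a monotone operator $F$ on the subsets of a set $W$, put
\[
F_\mu^\alpha=\bigcup_{\beta<\alpha}F(F_\mu^\beta),\qquad
F_\nu^\alpha=\bigcap_{\beta<\alpha}F(F_\nu^\beta),
\]
where $F_\nu^0=W$. The first sequence increases, the second decreases, and $F^{\alpha+1}=F(F^\alpha)$ for both. If $P\subseteq F(P)$, then $P\subseteq F_\nu^\alpha$ for all $\alpha$.

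Let $\stin_F(w)$ be the least $\alpha$ with $w\in F_\mu^{\alpha+1}$, and let $\stout_F(w)$ be the least $\alpha$ with $w\notin F_\nu^{\alpha+1}$. If there is no such $\alpha$, the value is $\infty$, which exceeds all ordinals and satisfies $\infty+1=\infty$. Thus $w\in F_\mu^\alpha$ iff $\stin_F(w)<\alpha$, and $w\in F_\nu^\alpha$ iff $\stout_F(w)\geq\alpha$.

Fix an ordinal $\Gamma>0$, a Kripke model, and an assignment $s$ of sets of states to label symbols. The \emph{$\Gamma$-bounded semantics} treats literals, label symbols, connectives and modalities as usual. The formulae $\mu X\psi$ and $\nu X\psi$ denote $F_\mu^\Gamma$ and $F_\nu^\Gamma$, where
\[
F(A)=\{w\mid w\vDash^\Gamma_{s[A/X]}\psi\}.
\]
Truth is monotone in $s$. Sentences can be negated by dualizing all symbols. We omit $\Gamma$ and $s$ when they are clear.

\subsection{Evaluation Games}\label{sec:games}

Let $\varphi$ be a sentence in which no label symbol is bound twice. A position of its evaluation game is given by a state $w$, an occurrence $\psi$ of a subformula, and clock values $\bar\alpha=(\alpha_1,\dots,\alpha_m)\in\Gamma^m$ for the binders enclosing $\psi$, outermost first. Write $T_\psi(w,\bar\alpha)$ if the verifier wins from this position. The rules of the game amount to the usual first-order truth conditions for literals, connectives and modalities, together with
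\begin{equation}\label{eq:game}
\begin{aligned}
T_{\mu X\psi}(w,\bar\alpha)&\leftrightarrow\exists\beta<\Gamma\ \, T_\psi(w,\bar\alpha,\beta),\\
T_X(w,\bar\alpha)&\leftrightarrow\exists\beta<\alpha_i\ \, T_\psi(w,\alpha_1,\dots,\alpha_{i-1},\beta).
\end{aligned}
\end{equation}
In the second line, $\mu X\psi$ is the $i$th enclosing binder. The conditions for $\nu$ have $\forall\beta$ in place of $\exists\beta$.

All plays are finite, and the verifier wins the game starting at $w$ iff $w\vDash^\Gamma\varphi$ \cite[Proposition 3.4 and Theorem 4.2]{HKR}. Hence, for \emph{any} relations satisfying these conditions, $T_\varphi(w)$ holds iff $w\vDash^\Gamma\varphi$.

\section{Clock Spectra}

\begin{definition}
The \emph{clock spectrum} $\Spec(\varphi)$ of a sentence $\varphi$ is the class of ordinals $\Gamma>0$ such that $\varphi$ is satisfiable under the $\Gamma$-bounded semantics. The set of sentences valid under this semantics is $\Val(\Gamma)$.

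Let $\sigma$ be a first-order sentence whose vocabulary contains a binary symbol $\prec$. Its \emph{well-order spectrum} $\WO(\sigma)$ is the class of ordinals $\Gamma>0$ such that $\sigma$ has a model that is well-ordered by $\prec$ in type $\Gamma$.
\end{definition}

Well-order spectra are thus the classes of nonzero ordinals definable in existential second-order logic. Clock spectra are closed under union and intersection, by means of $\varphi\vee\psi$ and $\Diamond\varphi\wedge\Diamond\psi$.

\begin{example}\label{ex:fin}
The sentence $\psi=\mu X(c\vee\Diamond X)$ says that a state satisfying $c$ can be reached along fewer than $\Gamma$ edges. So $\f{Fin}=\neg\psi\wedge\Diamond\psi$ says that the distance to $c$ is exactly $\Gamma$, and its spectrum consists of the finite bounds. The spectra of $\f{Fin}\wedge\Diamond c$ and $\f{Fin}\wedge\Box\neg c$ are $\{1\}$ and $\{2,3,\dots\}$.
\end{example}

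The evaluation games give the easy half of the characterization.

\begin{proposition}\label{prop:upper}
Let $\varphi$ be a sentence.
\begin{enumerate}
\item[(a)] The language $\{1^n\mid n\in\Spec(\varphi)\cap\omega\}$ is in PSpace.
\item[(b)] One can compute a first-order sentence $\sigma$ such that $\Spec(\varphi)$ and $\WO(\sigma)$ have the same infinite members.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $\Gamma=n$, read the quantifiers in \eqref{eq:game} as finite disjunctions and conjunctions. This expresses $T_\varphi$ by a formula of basic modal logic. As $\varphi$ is fixed, the number of its distinct subformulae is polynomial in $n$. Ladner's satisfiability algorithm \cite{Ladner} runs in space polynomial in this number.

(b) Let $\sigma$ regard its domain both as the set of clock values and as the set of states. It asserts the conditions of Section~\ref{sec:games} and $\exists w\,T_\varphi(w)$. Then $\WO(\sigma)\subseteq\Spec(\varphi)$.

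Conversely, let $\Gamma\in\Spec(\varphi)$ be infinite. Form the two-sorted structure consisting of a model of $\varphi$, the order $(\Gamma,<)$ and the relations $T_\psi$. It has an elementary substructure of size $|\Gamma|$ containing all of $\Gamma$. So $\varphi$ has a model with at most $|\Gamma|$ states. After adding isolated states, we can identify the set of states with $\Gamma$.
\end{proof}

\section{Clocks as Quantifiers}\label{sec:quant}

Throughout, we write $\Gamma=\lambda+n$, where $n$ is finite and $\lambda$ is zero or a limit ordinal. We call $\Gamma$ \emph{even} or \emph{odd} according to the parity of $n$.

\subsection{Ranks and Pointers}

From now on we use models with finitely many accessibility relations. Two of them are called $\f t$ and $\f d$, and the others are called \emph{pointers}. There are two distinguished proposition symbols, $r$ and $z$. We require that $\f t$-edges end in states where $r$ is false, and that all other edges end in states where $r$ is true. Satisfiability means truth at a state where $r$ is false.

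This gives no new spectra. To see this, take a fresh proposition symbol $c_a$ for each relation $a$, and let $r_a$ be $\neg r$ for $a=\f t$ and $r$ otherwise. Replace $\dia a\psi$ by $\Diamond(c_a\wedge\Diamond(r_a\wedge\psi))$, treat $[a]$ dually, and conjoin $\neg r$ to the result. In an ordinary Kripke model, these two-edge paths define relations of the required kind. Conversely, a model with several relations is represented by subdividing each $a$-edge with a new $c_a$-state. Neither construction changes the approximants on the original states.

The \emph{rank} $\rho(v)$ of an $r$-state $v$ is $\infty$ if an infinite $\f d$-path starts at $v$. Otherwise it is the supremum of $\rho(v')+1$ over the $\f d$-successors $v'$ of $v$. Let $\Lo_\alpha$ and $\Hi_\alpha$ be the sets of $r$-states of rank ${<}\,\alpha$ and of rank ${\geq}\,\alpha$. The \emph{value} of a pointer $p$ at a state $w$ is
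\[
p(w)=\sup\{\rho(v)+1\mid v\text{ is a $p$-successor of }w\}.
\]
For finite $j\geq0$, the definitions give
\begin{equation}\label{eq:test}
\begin{aligned}
w\vDash_{s[\Lo_\alpha/X]}[p][\f d]^jX&\quad\text{iff}\quad p(w)\leq\alpha+j,\\
w\vDash_{s[\Hi_\alpha/X]}\dia p\dia{\f d}^jX&\quad\text{iff}\quad p(w)>\alpha+j.
\end{aligned}
\end{equation}
In the models that we construct, the $r$-states form an initial segment of the ordinals, with a $\f d$-edge from each ordinal to all smaller ones. We obtain $p(w)=\alpha$ by drawing $p$-edges from $w$ to all ordinals below $\alpha$.

\subsection{Blocks}

A \emph{block} of length $\ell\geq0$ is a $\f t$-path $w_0,\dots,w_\ell$ of non-$r$-states on which $z$ holds at $w_\ell$ and nowhere else. It is \emph{plain} if $w_{i+1}$ is the only $\f t$-successor of $w_i$ for every $i<\ell$. Define
\begin{align*}
\f{case}(\psi_1,\psi_2,\psi_3)&=(r\wedge\psi_1)\vee(\neg r\wedge\neg z\wedge\psi_2)\vee(\neg r\wedge z\wedge\psi_3),\\
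\exists X\,\theta&=\mu X\,\f{case}([\f d]X,\,[\f t]X,\,\theta),\\
\forall X\,\theta&=\nu X\,\f{case}(\dia{\f d}X,\,[\f t]X,\,\theta).
\end{align*}
We use the last two abbreviations only when each free occurrence of $X$ in $\theta$ stands directly behind a modality for $\f d$ or for a pointer. The truth of $\theta$ then depends only on the $r$-states in the value of $X$.

\begin{lemma}\label{lem:quant}
Let $w_0,\dots,w_\ell$ be a block.
\begin{enumerate}
\item[(a)] If $w_0\vDash_s\exists X\,\theta$, then $w_\ell\vDash_{s[\Lo_\alpha/X]}\theta$ for some $\alpha$ with $\alpha+\ell<\Gamma$.
\item[(b)] If $w_0\vDash_s\forall X\,\theta$, then $w_\ell\vDash_{s[\Hi_\alpha/X]}\theta$ for every $\alpha$ with $\alpha+\ell<\Gamma$.
\end{enumerate}
If the block is plain, both converses hold.
\end{lemma}

\begin{proof}
Let $F$ and $G$ be the operators of $\exists X\,\theta$ and $\forall X\,\theta$. By induction on $\alpha$, the $r$-states in $F_\mu^\alpha$ form $\Lo_\alpha$, and those in $G_\nu^\alpha$ form $\Hi_\alpha$. Hence $\stin_F(w_\ell)$ is the least $\alpha$ such that $\theta$ holds at $w_\ell$ with $X=\Lo_\alpha$. Likewise, $\stout_G(w_\ell)$ is the least $\alpha$ such that $\theta$ fails at $w_\ell$ with $X=\Hi_\alpha$.

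For $i<\ell$, the state $w_i$ belongs to $F(A)$, or to $G(A)$, iff all its $\f t$-successors are in $A$. Therefore
\begin{equation}\label{eq:stage}
\stin_F(w_0)\geq\stin_F(w_\ell)+\ell,\qquad \stout_G(w_0)\leq\stout_G(w_\ell)+\ell,
\end{equation}
with equality if the block is plain. Finally, $w_0$ satisfies $\exists X\,\theta$ iff $\stin_F(w_0)<\Gamma$, and it satisfies $\forall X\,\theta$ iff $\stout_G(w_0)\geq\Gamma$.
\end{proof}

With fresh $X$ and $Y$, put
\[
\bl\theta=\exists X\,[\f t]\theta,\qquad
\dbl\theta=\mu Y\bigl((z\wedge\dia{\f t}\theta)\vee(\neg z\wedge\dia{\f t}Y)\bigr).
\]
If $\bl\theta$ holds at $w$, then $\theta$ holds after every block from $w$ followed by a $\f t$-edge. The converse holds if a plain block of length ${<}\,\Gamma$ starts at $w$. The formula $\dbl\theta$ says that $\theta$ holds after some block of length ${<}\,\Gamma$ followed by some $\f t$-edge.

\subsection{Measuring the Finite Part of the Bound}

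Across a block of length $n$, the quantifiers of Lemma~\ref{lem:quant} range over the ordinals below $\lambda$. We now force blocks to have this length, by a sentence that does not depend on $n$. Let $\f g$ be a pointer, and put
\[
\f{Rul}=\f{case}([\f d]\chi,\,[\f t]\chi,\,[\f g]\chi)\ \wedge\ \forall X\,\dia{\f g}\dia{\f d}X\ \wedge\ \dbl\top,
\qquad\text{where }\chi=\exists X\,[\f g]X.
\]

\begin{lemma}\label{lem:ruler}
Let $w$ be a non-$r$-state.
\begin{enumerate}
\item[(a)] If $w\vDash\f{Rul}$, then $\Gamma$ is infinite and every block from $w$ has length $n$.
\item[(b)] Let $\Gamma$ be infinite, and let a plain block of length $n$ start at $w$. Suppose that its last state has a $\f t$-successor, and that the ranks of the $\f g$-successors of that last state are exactly the ordinals below $\lambda$. Then $w\vDash\f{Rul}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be the operator of $\chi$ and $G$ that of the second conjunct. The first conjunct denotes $F_\mu^{\Gamma+1}$. So the first two conjuncts say that $\stin_F(w)\leq\Gamma\leq\stout_G(w)$.

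Take a block $w=w_0,\dots,w_\ell$, and let $P$ be the set of ranks of the $\f g$-successors of $w_\ell$. By \eqref{eq:test}, we have $\stin_F(w_\ell)=\sup\{\beta+1\mid\beta\in P\}$ and $\stout_G(w_\ell)=\sup P$. If $w\vDash\f{Rul}$, then \eqref{eq:stage} gives
\[
\Gamma\ \leq\ (\sup P)+\ell\ \leq\ \sup\{\beta+1\mid\beta\in P\}+\ell\ \leq\ \Gamma.
\]
The two suprema are thus the same ordinal, which must be zero or a limit. Hence $\ell=n$. The third conjunct provides a block of length ${<}\,\Gamma$, so $n<\Gamma$ and $\Gamma$ is infinite.

In (b), both suprema equal $\lambda$, and \eqref{eq:stage} holds with equality.
\end{proof}

\begin{corollary}\label{cor:parity}
The infinite even ordinals form a clock spectrum, and so do the infinite odd ordinals.
\end{corollary}

\begin{proof}
For infinite $\Gamma$, the sentence $\mu Y(z\vee(\neg z\wedge\dia{\f t}(\neg z\wedge\dia{\f t}Y)))$ says that a block of even length starts here. Conjoin it, or its negation, with $\f{Rul}$.
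\end{proof}

\section{Infinite Clock Bounds}\label{sec:inf}

In this section we turn well-order spectra into clock spectra. We first simulate a temporal logic in which positions can point to earlier positions. We then describe a first-order structure in that logic, and use two further clocks to bound its order type from above and from below.

\subsection{A Logic of Pointers}

Fix finitely many proposition symbols other than $r$ and $z$, called \emph{colours}. Fix also finitely many pointers other than $\f g$ and a further reserved pointer $\f{key}$. A \emph{pointer word} gives each position $j\in\omega$ a set of colours and, for each of these pointers $p$, a position $f_p(j)\leq j$. \emph{Pointer formulae} are given by
\[
\theta::=c\mid\neg c\mid Z\mid p\leq x\mid p>x\mid\theta\wedge\theta\mid\theta\vee\theta\mid\nx\theta\mid\f G\theta\mid\f F\theta\mid\fr x\,\theta,
\]
where $c$ is a colour, $x$ is a position variable, and $Z$ is one fixed set variable.

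A formula is evaluated at a position $j$, with a set of positions for $Z$ and an assignment $\eta$ of positions below $j$ to its free position variables. The atoms $p\leq x$ and $p>x$ compare $f_p(j)$ with $\eta(x)$. The operators $\nx$, $\f G$ and $\f F$ mean ``next'', ``from now on'' and ``now or later''. The formula $\fr x\,\theta$ holds at $j$ iff $\theta$ holds at $j+1$ under $\eta[j/x]$. Formulae without $Z$ can be negated by dualizing.

In a Kripke model, a \emph{step} consists of three consecutive blocks, each followed by a $\f t$-edge. We translate a pointer formula $\theta$ into a $\mu$-calculus formula $\theta^*$. The translation leaves $c$, $\neg c$, $Z$, $\wedge$ and $\vee$ unchanged. In the other cases, with $Y$ fresh,
\begin{gather*}
(p\leq x)^*=[p]X_x,\qquad (p>x)^*=\dia pX'_x,\qquad (\nx\theta)^*=\bl^3\theta^*,\\
(\f G\theta)^*=\nu Y(\theta^*\wedge\bl^3Y),\qquad(\f F\theta)^*=\mu Y(\theta^*\vee\bl^3Y),\\
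(\fr x\,\theta)^*=\exists X_x\,[\f t]\ \forall X'_x\,[\f t]\ \exists Y\,[\f t]\bigl([\f{key}]Y\vee\theta^*\bigr).
\end{gather*}
The last clause is the central device. The verifier announces a threshold for ``small'', and the opponent announces one for ``large''. The verifier may then discard the successors whose key is at most a third threshold. In the intended model, this discards every branch on which a pointer value falls between the first two thresholds. In an arbitrary model, we can make those two thresholds equal, and the two tests become complementary.

To ensure that some successor is always left, put
\[
\f{Step}=\f{Rul}\wedge\bl\f{Rul}\wedge\bl^2\bigl(\f{Rul}\wedge\forall Y\,\dia{\f t}\dia{\f{key}}Y\bigr),
\qquad
\f{Frame}=\nu Y(\f{Step}\wedge\bl^3Y).
\]
By Lemma~\ref{lem:ruler}, $\f{Frame}$ is unsatisfiable under finite bounds. We therefore assume that $\Gamma$ is infinite in the next two lemmas. The first extracts a word from an arbitrary model.

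\begin{lemma}\label{lem:sound}
Let $u_0\vDash\f{Frame}$, and let $\Theta$ be a finite set of pointer formulae without free position variables. For each $i\in\omega$ and each state $u$, let $\mathcal A(i,u)$ be a finite nonempty family of sets of states. Then there are states $u_1,u_2,\dots$ and a pointer word with the following property.

If $\theta\in\Theta$, $i\leq j$, $A\in\mathcal A(i,u_i)$, and $\theta^*$ holds at $u_j$ with $Z=A$, then $\theta$ holds at position $j$ with $Z=\{h\mid u_h\in A\}$.
\end{lemma}

\begin{proof}
We choose the states, each reached from the previous one by a step, together with thresholds $\beta_0\leq\beta_1\leq\dots$ below $\lambda$. Given $\eta$ and $A$, let $s_{\eta,A}$ send $X_x$ to $\Lo_{\beta_{\eta(x)}}$, send $X'_x$ to $\Hi_{\beta_{\eta(x)}}$, and send $Z$ to $A$.

Suppose that $u_0,\dots,u_j$ and $\beta_0,\dots,\beta_{j-1}$ have been chosen. Since $\Gamma>j$, we have $u_j\vDash\f{Step}$. So there are three consecutive blocks from $u_j$, joined by $\f t$-edges, each of length $n$. The last state $w$ of the third block has, for every $\delta<\lambda$, a $\f t$-successor with key greater than $\delta$.

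Put $\mathcal A_j=\bigcup_{i\leq j}\mathcal A(i,u_i)$. An \emph{obligation} is a triple $(\fr x\,\theta,\eta,A)$ such that
\begin{itemize}
\item $\fr x\,\theta$ is a subformula of a member of $\Theta$,
\item $\eta$ maps its free position variables to positions below $j$, and
\item $A\in\mathcal A_j$, and $(\fr x\,\theta)^*$ holds at $u_j$ under $s_{\eta,A}$.
\end{itemize}
There are finitely many obligations. For each of them, Lemma~\ref{lem:quant}(a), applied to the first block, gives a witness below $\lambda$ for $\exists X_x$. Choose $\beta_j<\lambda$ at least as large as these witnesses and all earlier thresholds. By monotonicity, $\beta_j$ is a witness for every obligation.

On the second block, instantiate $\forall X'_x$ with $\beta_j$. On the third block we obtain finitely many witnesses below $\lambda$ for $\exists Y$. Let $u_{j+1}$ be a $\f t$-successor of $w$ whose key exceeds all of them. The disjunct $[\f{key}]Y$ is then false at $u_{j+1}$. So, for every obligation,
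\begin{equation}\label{eq:obl}
\theta^*\text{ holds at }u_{j+1}\text{ under }s_{\eta[j/x],A}.
\end{equation}

Give position $j$ the colours of $u_j$. Let $f_p(j)$ be the least $i<j$ with $p(u_j)\leq\beta_i$, or $j$ if there is none. For $i<j$ we then have $f_p(j)\leq i$ iff $p(u_j)\leq\beta_i$.

We prove the following for all subformulae $\theta$ of members of $\Theta$, by induction on $\theta$: if $\eta$ has values below $j$, $A\in\mathcal A_j$, and $\theta^*$ holds at $u_j$ under $s_{\eta,A}$, then $\theta$ holds at $j$ under $\eta$ with $Z=\{h\mid u_h\in A\}$.

The pointer atoms follow from \eqref{eq:test}, and the case of $\fr$ follows from \eqref{eq:obl}. If $(\f G\theta)^*$ holds at $u_j$, then $u_j$ lies in all finite approximants, so $\theta^*$ holds at every $u_h$ with $h\geq j$. If $(\f F\theta)^*$ holds at $u_j$, then $\theta^*$ holds at some $u_h$ with $h\geq j$. Otherwise the stages at which $u_j,u_{j+1},\dots$ enter the approximants would decrease forever. In these cases the induction hypothesis applies because the families $\mathcal A_j$ increase. The remaining cases are immediate.
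\end{proof}

To construct models, let $T$ be the tree of strictly increasing sequences $\xi=(\xi_0,\dots,\xi_j)$ of ordinals below $\lambda$. The \emph{level} of $\xi$ is $j$, and $\xi|i$ is its ancestor of level $i$. A node counts as an extension of itself. A \emph{pointer tree} gives each node $\xi$ of level $j$ a set of colours and numbers $f_p(\xi)\leq j$.

We define a relation $\xi\Vdash\theta$, read ``$\xi$ forces $\theta$''. Here $Z$ denotes a set of nodes, and $\eta$ assigns levels below $j$. Atoms, $\wedge$ and $\vee$ are treated as on words. Further,
\begin{itemize}
\item $\xi\Vdash\nx\theta$ iff all children of $\xi$ force $\theta$;
\item $\xi\Vdash\f G\theta$ iff all extensions of $\xi$ force $\theta$;
\item $\xi\Vdash\f F\theta$ iff, for some $h\geq j$, all extensions of $\xi$ of level $h$ force $\theta$;
\item $\xi\Vdash\fr x\,\theta$ iff, for some $\delta<\lambda$, all children of $\xi$ with last entry greater than $\delta$ force $\theta$ under $\eta[j/x]$.
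\end{itemize}

\begin{lemma}\label{lem:complete}
For every pointer tree there is a model whose states include the nodes of $T$ and in which all nodes satisfy $\f{Frame}$, with the following property. If $\theta$ has no free position variables and $\xi\Vdash\theta$ with $Z=P$, then $\xi\vDash_s\theta^*$ whenever $s(Z)\supseteq P$.
\end{lemma}

\begin{proof}
The $r$-states are the ordinals below $\lambda$. Starting at each node $\xi$, draw a $\f t$-path through new states, consisting of three plain blocks of length $n$ joined by $\f t$-edges. The $\f t$-successors of its last state are the children of $\xi$. Each $z$-state has $\f g$-edges to all $r$-states. A node $\xi$ of level $j$ keeps its colours and gets the values
\[
\f{key}(\xi)=\xi_j,\qquad p(\xi)=\xi_{f_p(\xi)}.
\]
At a node, $\bl^3$ means ``at all children''. By Lemmas~\ref{lem:quant} and~\ref{lem:ruler}, all nodes satisfy $\f{Step}$, and hence $\f{Frame}$.

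Say that $s$ \emph{fits} $(\xi,\eta)$ if $s(Z)\supseteq P$ and, whenever $\eta(x)=i$, we have
\[
s(X_x)=\Lo_{\xi_i},\qquad s(X'_x)=\Hi_\gamma\text{ for some }\gamma<\xi_{i+1}.
\]
This property passes to extensions of $\xi$. We show by induction on arbitrary $\theta$ that, if $\xi\Vdash\theta$ under $\eta$ and $s$ fits $(\xi,\eta)$, then $\xi\vDash_s\theta^*$.

If $f_p(\xi)\leq i$, then $p(\xi)\leq\xi_i$. If $f_p(\xi)>i$, then $p(\xi)\geq\xi_{i+1}>\gamma$. By \eqref{eq:test}, this settles the pointer atoms. For $\f G\theta$, the set of extensions of $\xi$ is contained in its image under the relevant operator. For $\f F\theta$, the node $\xi$ lies in a finite approximant.

Suppose that $\xi$ has level $j$ and forces $\fr x\,\theta$ with witness $\delta$. We use the converse directions of Lemma~\ref{lem:quant}. Choose $\xi_j$ for $\exists X_x$. Given $\gamma<\lambda$ for $\forall X'_x$, choose $\max(\gamma,\delta)$ for $\exists Y$. A child $\xi'$ whose key is at most this maximum satisfies $[\f{key}]Y$. Any other child $\xi'$ forces $\theta$, and the extended assignment fits $(\xi',\eta[j/x])$. So $\xi'$ satisfies $\theta^*$. The remaining cases are immediate.
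\end{proof}

\subsection{Describing a Well-Ordered Structure}

Let $\sigma$ be a first-order sentence, which we may assume to be relational. Let $\sigma^+$ say that $\prec$ is a strict linear order with a greatest element, and that the other elements form a nonempty model of $\sigma$. Thus $\WO(\sigma^+)=\{\Delta+1\mid\Delta\in\WO(\sigma)\}$.

Using new relation symbols of positive arity, put $\sigma^+$ into Skolem's $\forall^*\exists^*$ normal form. Replace equality by a new symbol $\approx$, and add the universal axioms saying that $\approx$ is a congruence. We obtain an equality-free sentence
\[
\tau=\forall x_1\dots\forall x_m\exists y_1\dots\exists y_l\ \psi(\bar x,\bar y)
\]
with $\psi$ quantifier-free. Every model of $\sigma^+$ expands to a model of $\tau$ in which $\approx$ is equality. The quotient of any model of $\tau$ by $\approx$ satisfies $\sigma^+$.

Take a colour $e$, a colour $c_Q$ for each relation symbol $Q$ of $\tau$, and pointers $p_1,p_2,\dots$ up to the largest arity. A pointer word determines a structure $\mathfrak B$ on the even numbers: $Q(i_1,\dots,i_k)$ holds iff infinitely many positions $j$ have colour $c_Q$ and satisfy $f_{p_h}(j)=i_h+1$ for all $h\leq k$.

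For each first-order variable $x$ we use two position variables $x$ and $\hat x$, intended to denote $i$ and $i+1$. Put
\begin{gather*}
\Fr x\,\theta=\fr x\,\fr\hat x\,\theta,\qquad
\f Ax\,\theta=\f G(\neg e\vee\Fr x\,\theta),\qquad
\f Ex\,\theta=\f F(e\wedge\Fr x\,\theta),\\
\code{Q(x_1,\dots,x_k)}=\f G\f F\Bigl(c_Q\wedge\bigwedge_{h\leq k}(p_h>x_h\wedge p_h\leq\hat x_h)\Bigr).
\end{gather*}
Extend $\code{\cdot}$ to quantifier-free formulae, dualizing for negation. If $e$ marks the even positions, nested occurrences of $\f A$ and $\f E$ range over increasing tuples of even numbers, and $\code\chi$ says that $\chi$ holds in $\mathfrak B$. Let $\f{Mod}$ be the conjunction of
\[
e,\qquad \f G\bigl((e\wedge\nx\neg e)\vee(\neg e\wedge\nx e)\bigr),\qquad \f Ax\,\f Ey\,\code{x\approx y},
\]
and
\[
\f Ax_1\dots\f Ax_m\bigwedge_{\kappa}\f Ey_1\dots\f Ey_l\ \code{\psi(x_{\kappa(1)},\dots,x_{\kappa(m)},\bar y)},
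\]
where $\kappa$ ranges over all maps from $\{1,\dots,m\}$ to itself. The entries of any $m$-tuple of even numbers occur in some increasing $m$-tuple. So, if $\f{Mod}$ holds at position $0$ of a word, then $\mathfrak B\vDash\tau$. By the third conjunct, every $\approx$-class is then infinite.

To measure the order type, put
\begin{align*}
\f{All}&=\Fr x\ \f G\bigl(\neg e\ \vee\ (\Fr y\,\code{\neg(y\prec x)})\ \vee\ Z\bigr),\\
\f{Many}&=\Fr x\ \f G\f F\bigl(e\ \wedge\ (\Fr y\,\code{y\prec x})\ \wedge\ Z\bigr).
\end{align*}
At an even position $i$, consider the even positions $j>i$ with $j\prec i$ in $\mathfrak B$. The first formula says that all of them are in $Z$, and the second that infinitely many of them are. Writing $[\chi/Z]$ for substitution, define
\begin{align*}
\varphi_\sigma=\f{Frame}\wedge\f{Mod}^*
&\wedge\bigl(\f G(\neg e\vee Z)\bigr)^*\bigl[\,\f{All}^*[\mu Z\,\f{All}^*/Z]\,/Z\bigr]\\
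&\wedge\bigl(\f G\f F(e\wedge Z)\bigr)^*\bigl[\,\nu Z\,\f{Many}^*/Z\bigr].
\end{align*}
In a given model, let $D$ and $E$ be the operators that $\f{All}^*$ and $\f{Many}^*$ define as functions of $Z$. We write $D^\alpha$ for $D_\mu^\alpha$ and $E^\alpha$ for $E_\nu^\alpha$. The sentences substituted in the last two conjuncts denote $D^{\Gamma+1}$ and $E^\Gamma$.

\begin{proposition}\label{prop:sound}
If $\Gamma\in\Spec(\varphi_\sigma)$ is countable, then $\Gamma$ is infinite and $\Gamma\in\{\Delta,\Delta+1\}$ for some $\Delta\in\WO(\sigma)$.
\end{proposition}

\begin{proof}
Let $u_0\vDash^\Gamma\varphi_\sigma$. Since $u_0\vDash\f{Frame}$, the bound is infinite. Enumerate the ordinals below $\Gamma$ as $\gamma_0,\gamma_1,\dots$. Let $\mathcal A(i,u)$ consist of $D^{\Gamma+1}$, $E^\Gamma$ and $E^{\gamma_i}$, together with $D^{\stin_D(u)}$ if $\stin_D(u)<\infty$. Apply Lemma~\ref{lem:sound} with
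\[
\Theta=\{\f{Mod},\ \f{All},\ \f{Many},\ \f G(\neg e\vee Z),\ \f G\f F(e\wedge Z)\}.
\]
The resulting word satisfies $\f{Mod}$. So $\mathfrak B/{\approx}$ satisfies $\sigma^+$, and all $\approx$-classes are infinite. Moreover, $u_i\in D^{\Gamma+1}$ for all even $i$, and $u_i\in E^\Gamma$ for infinitely many even $i$.

\emph{The upper bound.} For even $i$, put $a_i=\stin_D(u_i)\leq\Gamma$. Then $\f{All}^*$ holds at $u_i$ with $Z=D^{a_i}$, and this set belongs to $\mathcal A(i,u_i)$. Hence $a_j<a_i$ for all even $j>i$ with $j\prec i$.

For a class $C$, let $a(C)=\min\{a_i\mid i\in C\}$. Suppose that $C'\prec C$. Choose $i\in C$ attaining the minimum, and then $j\in C'$ with $j>i$. We get $a(C')\leq a_j<a_i=a(C)$. So $\mathfrak B/{\approx}$ is well-ordered, in a type at most $\Gamma+1$. This type is $\Delta+1$ for some $\Delta\in\WO(\sigma)$ with $\Delta\leq\Gamma$.

\emph{The lower bound.} Let $|i|\leq\Delta$ be the place of the class of $i$ in this well-order. We prove by induction on $\alpha<\Gamma$ that
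\[
u_i\in E^{\alpha+1}\text{ implies }|i|\geq\alpha,\quad\text{for all but finitely many even }i.
\]
Let $\alpha=\gamma_h$, and let $i\geq h$ be even with $u_i\in E^{\alpha+1}$. Then $\f{Many}^*$ holds at $u_i$ with $Z=E^\alpha\in\mathcal A(h,u_h)$. So there are infinitely many even $j$ with $j\prec i$ and $u_j\in E^\alpha$. For each $\beta<\alpha$ we have $E^\alpha\subseteq E^{\beta+1}$, and the induction hypothesis for $\beta$ applies to one of these $j$. Thus $|i|>|j|\geq\beta$. It follows that $|i|\geq\alpha$.

As $u_i\in E^\Gamma$ for infinitely many even $i$, we get $\Delta\geq\alpha$ for all $\alpha<\Gamma$. Therefore $\Delta\leq\Gamma\leq\Delta+1$.
\end{proof}

The converse also covers the bound $\omega_1$, which we need for Theorem~\ref{thm:omega1}.

\begin{proposition}\label{prop:complete}
If $\Gamma\in\WO(\sigma)$ and $\omega\leq\Gamma\leq\omega_1$, then $\Gamma\in\Spec(\varphi_\sigma)$.
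\end{proposition}

\begin{proof}
Let $\mathfrak A$ be a model of $\tau$ with domain $\Gamma+1$, in which $\prec$ is the usual order and $\approx$ is equality. Fix Skolem functions for $y_1,\dots,y_l$.

Choose maps $\epsilon_\gamma\colon\omega\to\Gamma+1$ for $\gamma<\lambda$, with $\epsilon_\gamma(0)=\Gamma$, such that each element of $\mathfrak A$ is in the range of $\epsilon_\gamma$ for all sufficiently large $\gamma$. If $\Gamma$ is countable, one surjection serves for all $\gamma$. If $\Gamma=\omega_1$, let $\epsilon_\gamma$ have range $\gamma\cup\{\omega_1\}$.

We attach an element $\pi(\xi)$ of $\mathfrak A$ to each node $\xi\in T$ of even level. This is done by \emph{tasks} of two kinds.
\begin{itemize}
\item The task $(i,k)\in\omega^2$ sets $\pi(\xi)=\epsilon_{\xi_i}(k)$. It is available at levels $j\geq i$.
\item The task $(H,i_1,\dots,i_m)$, where the $i_h$ are even and $H$ is a Skolem function or a projection, sets $\pi(\xi)=H(\pi(\xi|i_1),\dots,\pi(\xi|i_m))$. It is available at levels greater than all $i_h$.
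\end{itemize}
Assign one available task to each even level, so that every task is used infinitely often. Give the nodes of even level the colour $e$.

Next, reserve infinitely many levels for each tuple $(Q,i_1,\dots,i_k)$, where $Q$ is $k$-ary and the $i_h$ are even. These levels are to exceed all $i_h$, and different tuples get disjoint sets of levels. At a node $\xi$ of such a level, put $f_{p_h}(\xi)=i_h+1$ for $h\leq k$. Give $\xi$ the colour $c_Q$ iff $\mathfrak A\vDash Q(\pi(\xi|i_1),\dots,\pi(\xi|i_k))$. No other colours are used, and all remaining numbers $f_p(\xi)$ are $0$. This defines a pointer tree, and we take the model given by Lemma~\ref{lem:complete}.

Suppose that the variables $x$ and $\hat x$ of a quantifier-free formula $\chi$ have been bound by $\Fr$ at even levels. If $\chi$ holds in $\mathfrak A$ of the elements $\pi(\xi|\eta(x))$, then $\xi\Vdash\code\chi$. Indeed, a true atom is recorded at all extensions of $\xi$ on infinitely many levels, and a false atom is recorded at no extension of $\xi$.

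The tasks of the second kind supply witnesses for the operators $\f E$ in $\f{Mod}$. They do so at arbitrarily late levels that do not depend on the branch. Hence the nodes of level $0$ force $\f{Mod}$.

Now let $\xi$ have even level $i$, and let $\pi(\xi)=\alpha$. Then $\xi\Vdash\f{All}$ with $Z=\{\xi'\mid\pi(\xi')<\alpha\}$. Also, for each $\beta<\alpha$, we have $\xi\Vdash\f{Many}$ with $Z=\{\xi'\mid\pi(\xi')=\beta\}$. To see this, take a child of $\xi$ with a sufficiently large last entry $\gamma$. Then $\beta=\epsilon_\gamma(k)$ for some $k$. The task $(i+1,k)$ attaches $\beta$ to all extensions of this child on infinitely many levels.

By Lemma~\ref{lem:complete} and induction on $\alpha$, it follows that
\[
\pi(\xi)=\alpha\quad\text{implies}\quad \xi\in D(D^\alpha)\cap\bigcap_{\beta<\alpha}E(E^\beta)=D^{\alpha+1}\cap E^\alpha.
\]
So all nodes of even level are in $D^{\Gamma+1}$, and all nodes on the levels with task $(0,0)$ are in $E^\Gamma$. By Lemma~\ref{lem:complete} again, the nodes of level $0$ satisfy $\varphi_\sigma$.
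\end{proof}

\begin{theorem}\label{thm:inf}
From a first-order sentence $\sigma$ one can compute a sentence $\varphi$ whose clock spectrum has no finite members and has the same countably infinite members as $\WO(\sigma)$.
\end{theorem}

\begin{proof}
We use parity to remove the error of one in Proposition~\ref{prop:sound}. Add to $\sigma$ a unary predicate that contains every element without an immediate predecessor, and exactly one of any two consecutive elements. The order type is odd iff there is a greatest element and it satisfies this predicate. We thus get sentences $\sigma_0$ and $\sigma_1$ whose well-order spectra consist of the even and of the odd members of $\WO(\sigma)$.

Intersect $\Spec(\varphi_{\sigma_0})$ with the infinite even ordinals, and $\Spec(\varphi_{\sigma_1})$ with the infinite odd ordinals, using Corollary~\ref{cor:parity}. By Propositions~\ref{prop:sound} and~\ref{prop:complete}, the union of the two classes is as required.
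\end{proof}

\section{Finite Clock Bounds}\label{sec:fin}

Under a finite bound, the length of a block sets a clock to an exact value. We use this to store the addresses of tape cells. We first put polynomial space into a convenient form.

A \emph{tiling system} consists of a number $k\geq2$, a finite set $\Sigma$ of labels, relations $\mathit{Hor},\mathit{Ver}\subseteq\Sigma^2$, and sets $I_1,\dots,I_4,U,B\subseteq\Sigma$. Let $n\geq2$ and $N=n^k$. A $\Sigma$-labelled tree is \emph{$n$-correct to depth $h$} if the following hold.
\begin{itemize}
\item Each node of depth less than $h$ has a child. If its label is in $U$, it has a child labelled in $B$ and a child labelled outside $B$.
\item On each path $a_0a_1\dots a_h$ from the root, $(a_j,a_{j+1})\in\mathit{Hor}$ and $(a_j,a_{j+N})\in\mathit{Ver}$ whenever the indices are at most $h$.
\item On each such path, $a_j$ lies in $I_1$ if $j=0$, in $I_2$ if $0<j<n$, in $I_3$ if $n\leq j<N-1$, and in $I_4$ if $j=N-1$.
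\end{itemize}

\begin{lemma}\label{lem:tiling}
Let $\{1^n\mid n\in S\}$ be in PSpace. There is a tiling system such that, for $n\geq2$:
\begin{enumerate}
\item[(a)] if $n\in S$, then some tree is $n$-correct to every depth;
\item[(b)] if some tree is $n$-correct to depth $N^2$, then $n\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
PSpace equals alternating polynomial time \cite{CKS}. Take a one-tape machine for the language in which existential and universal moves alternate. We may assume that each configuration has two successors, numbered $0$ and $1$, and that a halted machine keeps its state and tape. Choose $k$ so that, for $n\geq2$, the machine halts in fewer than $N$ moves and uses only the first $N-1$ cells.

A branch lists successive configurations, with $N$ cells each. A label records the contents of a cell and of its neighbours in the same configuration, where the scanned cell also contains the state. It further records whether the cell is first or last, whose turn it is, and the number of the move that produced the configuration. Labels containing the rejecting state are omitted.

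The sets $I_1,\dots,I_4$ describe the initial configuration. The relation $\mathit{Hor}$ says that consecutive labels of one configuration agree on the data they share. The relation $\mathit{Ver}$ says that the cell content in the second label results from the three contents in the first, by the move recorded in the second. It also copies the marks ``first'' and ``last'' and changes the turn. The set $U$ consists of the last cells of universal configurations, and $B$ of the labels with move number $0$.

An accepting strategy gives a tree as in (a). A tree as in (b) gives an existential strategy that avoids rejection for $N-1$ moves, by which time the machine has halted.
\end{proof}

\begin{theorem}\label{thm:fin}
If $S\subseteq\{1,2,\dots\}$ and $\{1^n\mid n\in S\}$ is in PSpace, then $S$ is a clock spectrum.
\end{theorem}

\begin{proof}
By Example~\ref{ex:fin} and the closure properties, it suffices to find a sentence whose spectrum agrees with $S$ on the finite bounds $n\geq2$. Fix a tiling system as in Lemma~\ref{lem:tiling}. We use its labels as proposition symbols, and a set of labels stands for their disjunction.

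In this proof a \emph{step} consists of $2k$ blocks, each followed by a $\f t$-edge, and $\nx$ abbreviates $\bl^{2k}$. The \emph{address} of a state $u$ is $(p_1(u),\dots,p_k(u))$.

\emph{Reaching far enough.} Put $K=2k+1$ and
\[
\f{Rel}(\psi,\chi)=\nu Y_1\dots\nu Y_K\bigl(\psi\wedge(\chi\vee\nx(Y_1\wedge\dots\wedge Y_K))\bigr).
\]
Let $F_0(A)$ be the set defined by $\psi\wedge(\chi\vee\nx Y)$ with $Y=A$. Let $F_{h+1}(A)$ be the $n$th $\nu$-approximant of $Y\mapsto F_h(A\cap Y)$. Then $\f{Rel}(\psi,\chi)$ denotes $F_K(W)$, where $W$ is the set of all states.

By monotonicity, $F_{h+1}(A)$ is contained in the result of applying $F_h$ to $A$ $n$ times. So $F_K(W)$ is contained in the result of applying $F_0$ to $W$ $n^K$ times. Therefore $\f{Rel}(\psi,\chi)$ guarantees $\psi$ along every sequence of fewer than $n^K$ steps, up to and including the first state satisfying $\chi$.

In the other direction, suppose that $P\subseteq F_0(P)$. By induction on $h$, we have $P\subseteq F_h(A)$ whenever $P\subseteq A$. So $\f{Rel}(\psi,\chi)$ holds throughout $P$.

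\emph{Storing an address.} Put
\begin{align*}
\f{Link}&=\bigwedge_{h=1}^{2k}\bl^{h-1}\Bigl(\bigl(\exists X\,[\f t]\,\bl^{2k-h}[p_{\lceil h/2\rceil}][\f d]X\bigr)\wedge\bigl(\forall X\,[\f t]\,\bl^{2k-h}\dia{p_{\lceil h/2\rceil}}X\bigr)\Bigr),\\
\f{Store}\,\theta&=\exists X_1\,[\f t]\,\forall X'_1\,[\f t]\ \cdots\ \exists X_k\,[\f t]\,\forall X'_k\,[\f t]\,\theta.
\end{align*}
Let $u\vDash\f{Link}$, and consider a step from $u$ to a state $u'$ with address $\bar m$. By Lemma~\ref{lem:quant} and \eqref{eq:test}, if the $h$th block has length $\ell$, then $\ell<n$ and $m_{\lceil h/2\rceil}=n-\ell$. In particular, $\bar m\in\{1,\dots,n\}^k$.

If also $u\vDash\f{Store}\,\theta$, then, by Lemma~\ref{lem:quant} and monotonicity, $\theta$ holds at $u'$ with $X_i=\Lo_{m_i-1}$ and $X'_i=\Hi_{m_i-1}$. Under this assignment, \eqref{eq:test} gives fixed formulae expressing
\[
p_i<m_i,\qquad p_i\leq m_i,\qquad p_i\leq m_i+1,\qquad p_i\geq m_i,\qquad p_i\geq m_i+1.
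\]
Positive combinations of them express $p_i=m_i$ and $p_i=m_i+1$. They also give formulae $\f{same}$ and $\f{diff}$, saying that the current address is, or is not, $\bar m$.

\emph{The sentence.} At states with an address in $\{1,\dots,n\}^k$, the sentences
\[
\f{one}_i=[p_i][\f d]\bot,\qquad\f{top}_i=\nu X\bigl((r\wedge\dia{\f d}X)\vee(\neg r\wedge\dia{p_i}X)\bigr)
\]
say that $p_i=1$ and that $p_i=n$. Put $C_i=\bigwedge_{h<i}\f{top}_h$, $\f{last}=\bigwedge_{i}\f{top}_i$ and $\f{low}=\bigwedge_{i\geq2}\f{one}_i$. Write $\mathit{Hor}(a)$ and $\mathit{Ver}(a)$ for the sets of labels that may follow $a$ in the two relations. Define
\begin{align*}
\f{Inc}&=\bigwedge_i\Bigl(\bigl(\neg C_i\wedge\nx(p_i=m_i)\bigr)\vee\bigl(C_i\wedge\neg\f{top}_i\wedge\nx(p_i=m_i+1)\bigr)\\
&\hspace{6cm}\vee\bigl(C_i\wedge\f{top}_i\wedge\nx\f{one}_i\bigr)\Bigr),\\
\f{Vert}&=\bigwedge_{a\in\Sigma}\bigl(\neg a\vee\nx\f{Rel}(\f{diff}\vee\mathit{Ver}(a),\ \f{same})\bigr),\\
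\f{Loc}&=\text{``exactly one label''}\wedge\bigwedge_{a\in\Sigma}\bigl(\neg a\vee\nx\mathit{Hor}(a)\bigr)\wedge\bigl(\neg U\vee(\dbl^{2k}B\wedge\dbl^{2k}\neg B)\bigr),\\
\f{First}&=I_1\wedge\bigwedge_i\f{one}_i\wedge\nx\f{Rel}\bigl((\f{low}\wedge I_2)\vee(\neg\f{low}\wedge\neg\f{last}\wedge I_3)\vee(\f{last}\wedge I_4),\ \f{last}\bigr).
\end{align*}
Our sentence is
\[
\varphi=\nx\f{First}\ \wedge\ \f{Rel}\bigl(\f{Link}\wedge\dbl^{2k}\top\wedge\f{Store}(\f{Inc}\wedge\f{Vert}\wedge\f{Loc}),\ \bot\bigr).
\]

Suppose that $u\vDash^n\varphi$. Choose a step from $u$ to a state $u_0$, and unravel the steps from $u_0$ into a tree, cut off at depth $N^2$. Since $n^K\geq N^2+2$, the first argument of the outer $\f{Rel}$ holds at $u$ and at all nodes. By $\f{First}$ and $\f{Inc}$, the address at depth $j$ consists of the base-$n$ digits of $j\bmod N$, least significant first, each increased by one. An address therefore first recurs after exactly $N$ steps. Now $\f{Vert}$, $\f{Loc}$ and $\f{First}$ show that the tree is $n$-correct to depth $N^2$. So $n\in S$.

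Conversely, let $n\in S$, and take a tree that is $n$-correct to every depth. Give its nodes the addresses just described, and add a new root $u$ above it. All children of a node have the same address $\bar m$. Replace the edges from the node to its children by one path of $2k$ plain blocks, whose last state has the children as its $\f t$-successors. Let blocks $2i-1$ and $2i$ have length $n-m_i$.

At nodes, $\nx$ and $\dbl^{2k}$ now mean ``at all children'' and ``at some child''. By the converse directions of Lemma~\ref{lem:quant}, $\f{Link}$ holds at every node. For the same reason, $\f{Store}\,\theta$ holds at a node whenever $\theta$ holds at all its children with their address stored. Each use of $\f{Rel}(\psi,\chi)$ is verified by taking for $P$ the set of nodes from which, on every branch, $\psi$ holds up to and including the first $\chi$, or forever if there is none. Hence $u\vDash^n\varphi$.
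\end{proof}

\section{The Characterization and Its Consequences}

\begin{theorem}\label{thm:main}
A set $S$ of nonzero countable ordinals equals $\Spec(\varphi)\cap\omega_1$ for some sentence $\varphi$ of the modal $\mu$-calculus if and only if
\begin{enumerate}
\item[(1)] the language $\{1^n\mid n\in S\cap\omega\}$ is in PSpace, and
\item[(2)] for some first-order sentence $\sigma$, the infinite members of $S$ are exactly the countably infinite members of $\WO(\sigma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are necessary by Proposition~\ref{prop:upper}. For sufficiency, take the disjunction of the sentences given by Theorems~\ref{thm:inf} and~\ref{thm:fin}.
\end{proof}

The applications use a standard observation. In an infinite well-order, the first $\omega$ elements form a first-order definable set, and the recursion equations determine addition and multiplication on it. So the sentence $\sigma$ in (2) may refer to standard arithmetic, and may assert any $\Sigma^1_1$ statement about it.

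\begin{corollary}\label{cor:val}
Let $\Gamma$ and $\Delta$ be countably infinite ordinals.
\begin{enumerate}
\item[(a)] $\Val(\Gamma)\subseteq\Val(\Delta)$ iff every existential second-order sentence true in $(\Delta,<)$ is true in $(\Gamma,<)$.
\item[(b)] Satisfiability under the bound $\Gamma$ is many-one equivalent to the existential second-order theory of $(\Gamma,<)$. If $\Gamma$ is computable, it is $\Sigma^1_1$-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
The inclusion $\Val(\Gamma)\subseteq\Val(\Delta)$ says that every clock spectrum containing $\Delta$ contains $\Gamma$. So (a) and the first claim of (b) follow from the translations in Proposition~\ref{prop:upper}(b) and Theorem~\ref{thm:inf}. The theory in (b) is $\Sigma^1_1$-hard by the observation above. It is $\Sigma^1_1$ if $(\Gamma,<)$ has a computable copy.
\end{proof}

\begin{corollary}\label{cor:single}
For every computable ordinal $\Gamma>0$ there is a sentence $\varphi$ with $\Spec(\varphi)=\{\Gamma\}$. Hence the sets $\Val(\Gamma)$, for computable $\Gamma>0$, are pairwise incomparable under inclusion.
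\end{corollary}

\begin{proof}
The set $\{\Gamma\}$ satisfies the conditions of Theorem~\ref{thm:main}. For infinite $\Gamma$, let $\sigma$ describe an isomorphism between $\prec$ and a fixed computable well-order of $\omega$ of type $\Gamma$. So some $\varphi$ has $\Spec(\varphi)\cap\omega_1=\{\Gamma\}$.

Suppose that $\Spec(\varphi)$ also had an uncountable member. The first-order sentence of Proposition~\ref{prop:upper}(b) would have an uncountable well-ordered model. Every countable initial segment of that model lies in a countable elementary substructure. So $\Spec(\varphi)\cap\omega_1$ would be unbounded in $\omega_1$, a contradiction.

Finally, $\neg\varphi$ belongs to $\Val(\Delta)\setminus\Val(\Gamma)$ for every bound $\Delta\neq\Gamma$.
\end{proof}

Asser asked whether first-order spectra are closed under complement; see \cite{DJMM}. For clock spectra, the answer depends on the range of bounds.

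\begin{corollary}\label{cor:asser}
\leavevmode
\begin{enumerate}
\item[(a)] The finite parts of clock spectra are closed under complement in the positive integers. The countable parts are not closed under complement in the nonzero countable ordinals.
\item[(b)] Clock spectra and well-order spectra have the same family of countable parts iff $\mathrm{NE}=\mathrm{ESpace}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) PSpace is closed under complement. On the other hand, the sets $\{n\mid\omega+n\in\WO(\sigma)\}$ are exactly the $\Sigma^1_1$ subsets of $\omega$. They are clearly $\Sigma^1_1$. Conversely, $\sigma$ can count the elements after the first $\omega$ by a bijection, and assert any $\Sigma^1_1$ property of their number. The $\Sigma^1_1$ sets are not closed under complement.

(b) Finiteness is first-order definable among well-orders. So the finite and infinite parts of a well-order spectrum can also be chosen independently. The finite parts are the ordinary first-order spectra, which are the sets in NE \cite{JS}. A set is in PSpace in unary iff it is in ESpace in binary. Now apply Theorem~\ref{thm:main}.
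\end{proof}

For the last two applications, let $\mathcal T$ be a computable extension of Kripke--Platek set theory KP; see \cite{Barwise}. With standard arithmetic available, a first-order sentence $\sigma_{\mathcal T}$ can describe a structure together with its satisfaction relation. It can then say that the structure satisfies $\mathcal T$ and that its ordinals are isomorphic to $\prec$. An infinite $\Gamma$ lies in $\WO(\sigma_{\mathcal T})$ iff $\mathcal T$ has a model of size $|\Gamma|$ whose ordinals have type $\Gamma$. Such a model is well-founded, because KP provides a rank function.

Taking $\mathcal T=\mathrm{KP}$ in Theorem~\ref{thm:inf} shows that the countable admissible ordinals form the countable part of a clock spectrum. A stronger theory gives a result about $\omega_1$, a bound under which the semantics is the standard one on all countable models.

\begin{theorem}\label{thm:omega1}
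There is a sentence $\varphi$ for which ZFC proves that $\varphi$ is satisfiable under the bound $\omega_1$ iff $\omega_1=\omega_1^L$.
\end{theorem}

\begin{proof}
Let $\mathcal T$ be KP together with $V=L$ and ``every set is countable'', and put $\varphi=\varphi_{\sigma_{\mathcal T}}$. A transitive model of $\mathcal T$ with ordinals $\Gamma$ equals $L_\Gamma$. So an infinite $\Gamma$ is in $\WO(\sigma_{\mathcal T})$ iff $L_\Gamma\vDash\mathcal T$, and this condition is absolute under forcing.

Let $\Gamma=\omega_1$. Then $L_\Gamma$ satisfies KP and $V=L$. If $\omega_1^L=\Gamma$, it also satisfies ``every set is countable'', by condensation. If $\omega_1^L<\Gamma$, it does not, since it contains $\omega_1^L$. So it suffices to show that $\Gamma\in\Spec(\varphi)$ iff $L_\Gamma\vDash\mathcal T$.

The direction from right to left is Proposition~\ref{prop:complete}. Conversely, suppose that $u\vDash^\Gamma\varphi$ in some model, and pass to a forcing extension in which $\Gamma$ is countable. The relations $T_\psi$ still satisfy the conditions of Section~\ref{sec:games}, so $u\vDash^\Gamma\varphi$ remains true. Since $\Gamma$ is a limit ordinal, Proposition~\ref{prop:sound} gives $\Gamma\in\WO(\sigma_{\mathcal T})$ in the extension. Hence $L_\Gamma\vDash\mathcal T$.
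\end{proof}

In particular, the set $\Val(\omega_1)$ computed in $L$ differs from the one computed after collapsing $\omega_1^L$.

\section{Conclusion and Open Questions}

We have determined what the satisfiability of a $\mu$-calculus sentence can say about a countable clock bound. The answer is polynomial space for finite bounds and existential second-order logic for infinite ones.

The uncountable case remains open. Proposition~\ref{prop:upper}(b) holds for all infinite bounds. Our converse, however, reads a structure off a single path, and so it produces only countable structures. We do not know whether every well-order spectrum agrees with some clock spectrum on all infinite ordinals.

A second question concerns fragments. The translation of $\fr$ uses a $\nu$-clock inside the scope of a $\mu$-clock on which it depends. It would be interesting to characterize the clock spectra of alternation-free sentences.

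\begin{thebibliography}{99}

\bibitem{ABL} B.~Afshari, G.~Barlucchi and G.~E.~Leigh (2025): \emph{The Limit of Recursion in State-based Systems}. EPTCS 435, pp.~1--12.

\bibitem{AH} R.~Alur and T.~A.~Henzinger (1994): \emph{A Really Temporal Logic}. J.~ACM 41(1), pp.~181--204.

\bibitem{Barwise} J.~Barwise (1975): \emph{Admissible Sets and Structures}. Springer.

\bibitem{BPT} M.~Boja\'nczyk, P.~Parys and S.~Toru\'nczyk (2016): \emph{The MSO+U Theory of $(\mathbb N,<)$ Is Undecidable}. In: STACS 2016.

\bibitem{CKS} A.~K.~Chandra, D.~Kozen and L.~J.~Stockmeyer (1981): \emph{Alternation}. J.~ACM 28(1), pp.~114--133.

\bibitem{Chlebus} B.~S.~Chlebus (1986): \emph{Domino-Tiling Games}. J.~Comput. Syst. Sci. 32(3), pp.~374--392.

\bibitem{DP} A.~Das and T.~Pshenitsyn (2026): \emph{Wider Systems for Linear Logic with Fixed Points: Proof Theory and Complexity}. arXiv:2602.10280.

\bibitem{DJMM} A.~Durand, N.~D.~Jones, J.~A.~Makowsky and M.~More (2012): \emph{Fifty Years of the Spectrum Problem: Survey and New Results}. Bull. Symb. Log. 18(4), pp.~505--553.

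\bibitem{GKR} V.~Goranko, A.~Kuusisto and R.~R\"onnholm (2019): \emph{Alternating-Time Temporal Logic ATL with Finitely Bounded Semantics}. Theor. Comput. Sci. 797, pp.~129--155.

\bibitem{GS} M.~J.~Gouveia and L.~Santocanale (2017): \emph{$\aleph_1$ and the Modal $\mu$-Calculus}. arXiv:1704.03772.

\bibitem{HKR} L.~Hella, A.~Kuusisto and R.~R\"onnholm (2020): \emph{Bounded Game-Theoretic Semantics for Modal Mu-Calculus and Some Variants}. In: GandALF 2020. arXiv:2009.10880.

\bibitem{JS} N.~D.~Jones and A.~L.~Selman (1974): \emph{Turing Machines and the Spectra of First-Order Formulas}. J.~Symb. Log. 39(1), pp.~139--150.

\bibitem{KK} J.~Ko{\l}odziejski and B.~Klin (2022): \emph{Countdown $\mu$-Calculus}. In: MFCS 2022, LIPIcs 241, pp.~64:1--64:14.

\bibitem{Kozen} D.~Kozen (1983): \emph{Results on the Propositional $\mu$-Calculus}. Theor. Comput. Sci. 27, pp.~333--354.

\bibitem{Ladner} R.~E.~Ladner (1977): \emph{The Computational Complexity of Provability in Systems of Modal Propositional Logic}. SIAM J.~Comput. 6(3), pp.~467--480.

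\end{thebibliography}

\end{document}
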